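\documentclass{amsart}
\usepackage{amsmath,amsfonts,amsthm,hyperref}

\title[A Short Proof of the Exponential Hedging Formula]{A Short Proof of the Exponential Hedging Formula for the Ornstein--Uhlenbeck Process with Linear Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\ch}{\mathrm{ch}}

\begin{document}

\begin{abstract}
Dolinsky found the optimal strategy and the value for an investor with exponential utility who trades an Ornstein--Uhlenbeck asset over a finite horizon, under linear temporary price impact and with no liquidation constraint. We give a short proof of his theorem, for the same class of strategies and for any initial position. Two applications of It\^o's formula and one change of measure replace the duality theorem, the variational problems and the dynamic programming step of the original argument.
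\end{abstract}

\keywords{Exponential Utility, Temporary Price Impact, Ornstein--Uhlenbeck Process, First-Order Condition.}

\maketitle

\section{Introduction and the Main Result}\label{sec:1}

Let $T\in(0,\infty)$, and let $W$ be a standard Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $(\mathcal F_t)$. The market has a bank account, which pays no interest, and one stock, whose price solves
\begin{equation}\label{model}
dS_t=(\mu-S_t)\,dt+dW_t .
\end{equation}
Here $\mu$ and $S_0$ are real constants. Guasoni, Nagy and R\'asonyi \cite{GNR} studied investment in this market without frictions. Dolinsky \cite{D} added the linear temporary price impact of Almgren and Chriss \cite{AC} and solved the resulting problem in closed form. The purpose of this note is to prove his theorem more simply.

An investor starts with $\Phi_0\in\mathbb R$ shares and chooses a trading rate $\phi$ from
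\[
\mathcal A:=\Big\{\phi \text{ optional}:\ \int_0^T\phi_t^2\,dt<\infty\ \text{ a.s.}\Big\}.
\]
She holds $\Phi_t=\Phi_0+\int_0^t\phi_s\,ds$ shares at time $t$ and trades at the price $S_t+\frac{\phi_t}{2\delta}$, where $\delta>0$ is the market depth. With the final position valued at the price $S_T$, her profit is
\begin{align}
V^{\Phi_0,\phi}_T&:=\Phi_0(S_T-S_0)+\int_0^T\phi_t(S_T-S_t)\,dt-\frac1{2\delta}\int_0^T\phi_t^2\,dt\label{por}\\
&\phantom{:}=\int_0^T\Phi_t\,dS_t-\frac1{2\delta}\int_0^T\phi_t^2\,dt,\label{por2}
\end{align}
where the second line comes from integration by parts. The problem is to
\begin{equation}\label{problem}
\text{maximize }\ \mathbb E_{\mathbb P}\left[-\exp\left(-V^{\Phi_0,\phi}_T\right)\right]\ \text{ over }\phi\in\mathcal A .
\end{equation}
A general risk aversion $\alpha>0$ reduces to this case on multiplying $\Phi_0$, $\phi$ and $\delta$ by $\alpha$.

To state the solution, put $k:=\sqrt{1+\delta}$ and, for $t\ge0$,
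\begin{gather*}
m(t):=1+\delta+\delta t,\qquad
D(t):=k\,m(t)\sinh(kt)+(1+\delta^2)\cosh(kt)+2\delta>0,\\
A(t):=\frac{k\sinh(kt)+k^2m(t)\cosh(kt)}{D(t)},\qquad \mathcal V(t):=A(t)-1,\\
B(t):=\frac{k^2(1+\delta\cosh(kt))}{D(t)},\qquad
C(t):=\frac{k^3\sinh(kt)}{D(t)}.
\end{gather*}

\begin{thm}\label{thm1.1}
For every $\Phi_0\in\mathbb R$, problem \eqref{problem} has a maximizer $\hat\phi$, which is unique up to $dt\otimes\mathbb P$-null sets. With $\hat\Phi_t:=\Phi_0+\int_0^t\hat\phi_s\,ds$, it is determined by
\begin{equation}\label{feedback}
\hat\phi_t=\delta\Big(\big(1-B(T-t)\big)(\mu-S_t)-C(T-t)\hat\Phi_t\Big).
\end{equation}
Equivalently, $\hat\phi_T=0$ and, for $t<T$,
\begin{equation}\label{port}
\hat\phi_t=\delta\,\frac{\left(1+\frac{1-\delta}{k^3}\tanh\frac{k(T-t)}{2}+\frac{\delta(T-t)}{k^2}\right)(\mu-S_t)-\hat\Phi_t}
{1+\frac{\delta(T-t)}{k^2}+\frac{k}{\sinh(k(T-t))}+\frac{1+\delta^2}{k^3}\tanh\frac{k(T-t)}{2}} .
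\end{equation}
The maximal expected utility is $-e^{-G_0}$, where
\begin{equation}\label{value}
\begin{split}
G_0:={}&\frac12\mathcal V(T)(\mu-S_0)^2+\frac12\int_0^T\mathcal V(t)\,dt\\
&+\big(1-B(T)\big)(\mu-S_0)\Phi_0-\frac12C(T)\Phi_0^2 .
\end{split}
\end{equation}
\end{thm}

The case $\Phi_0=0$ is Theorem 1.1 of \cite{D}. The second line of \eqref{value} is the contribution of the initial position, and it needs no extra argument.

The proof in \cite{D} starts from the duality theorem of Bank, Dolinsky and R\'asonyi \cite[Proposition A.2]{BDR}. Martingale representation and a density argument reduce the dual problem to deterministic variational problems. After these are solved, Hitsuda's theorem \cite{H} supplies the dual optimizer, and dynamic programming carries the feedback formula from time $0$ to later times.

We use none of these steps. We check that $\exp(-V_T^{\Phi_0,\hat\phi})$ is a constant multiple of a Girsanov density, and that $S+\hat\phi/\delta$ is a martingale under the corresponding measure. Expanding the square in \eqref{por} then gives optimality and uniqueness together. The only calculation with hyperbolic functions is in Section \ref{sec:3}.

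The ideas behind this argument are known. The two properties just named form the first-order condition of Guasoni and R\'asonyi \cite[Section 5]{GR}. The observation that superlinear costs rule out strategies with poor integrability is also theirs \cite[Section 3]{GR}. We prove the little that is needed of both. Quadratic value functions for exponential criteria go back to Jacobson \cite{J}; see also Duncan and Pasik-Duncan \cite{DP} for a direct approach by completion of squares.

The closest work besides \cite{D} is by Bergault, Drissi and Gu\'eant \cite{BDG}, who treat several Ornstein--Uhlenbeck assets through the Hamilton--Jacobi--Bellman equation. Up to a change of variables, \eqref{riccati} and \eqref{hjb} below are the one-asset case of their equations. They prove global existence for the Riccati system by a priori estimates, and their verification theorem covers trading rates of linear growth in $\sup_{s\le t}|S_s|$. It therefore does not give optimality in $\mathcal A$, where the stochastic exponential attached to a competing strategy need not be a martingale. Our proof avoids this difficulty because the only stochastic exponential it uses is that of $\hat\phi$.

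\section{Proof of Theorem \ref{thm1.1}}\label{sec:2}

Besides It\^o's formula and Girsanov's theorem, we use Bene\v s' criterion \cite[Corollary 3.5.16]{KS}: if $\theta$ is a progressively measurable functional of $W$ and, for a constant $K$,
\begin{equation}\label{benes}
|\theta_t|\le K\Big(1+\max_{s\le t}|W_s|\Big),\qquad t\in[0,T],
\end{equation}
then $\exp\big(-\int_0^T\theta_t\,dW_t-\frac12\int_0^T\theta_t^2\,dt\big)$ has expectation $1$.

Lemma \ref{lem2} below shows that \eqref{feedback} and \eqref{port} agree, and that
\begin{equation}\label{riccati}
\begin{aligned}
\dot A&=1-A^2+\delta(1-B)^2, &\qquad A(0)&=1,\\
\dot B&=-AB+\delta(1-B)C, & B(0)&=1,\\
\dot C&=B^2-\delta C^2, & C(0)&=0.
\end{aligned}
\end{equation}
This is all that we need to know about $A,B,C$. In this section these functions and their derivatives are evaluated at $T-t$, unless another argument is shown.

For $t\in[0,T]$ and $y,q\in\mathbb R$, define
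\begin{gather*}
G(t,y,q):=\frac12(A-1)y^2+(1-B)yq-\frac12Cq^2+\frac12\int_0^{T-t}\mathcal V(s)\,ds,\\
p:=\partial_qG=(1-B)y-Cq,\qquad \theta:=q-\partial_yG=y-(Ay-Bq).
\end{gather*}
Then $G(0,\mu-S_0,\Phi_0)=G_0$, and both $G$ and $p$ vanish at $t=T$. Moreover,
\begin{equation}\label{hjb}
\partial_tG+\frac12\partial_{yy}G=\frac12\theta^2-y\theta-\frac\delta2p^2 .
\end{equation}
Indeed, after multiplication by $2$ this reads
\[
-\dot Ay^2+2\dot Byq+\dot Cq^2=(Ay-Bq)^2-y^2-\delta\big((1-B)y-Cq\big)^2,
\]
and the coefficients of $y^2$, $yq$ and $q^2$ match by \eqref{riccati}. Differentiating \eqref{hjb} in $q$ gives
\begin{equation}\label{dhjb}
\partial_tp=B(\theta-y)+\delta Cp .
\end{equation}

Put $Y:=\mu-S$. Equations \eqref{model} and \eqref{feedback} become
\begin{equation}\label{state}
dY_t=-dS_t=-Y_t\,dt-dW_t,\qquad d\hat\Phi_t=\delta\,p(t,Y_t,\hat\Phi_t)\,dt .
\end{equation}
This linear system has bounded deterministic coefficients and additive noise, so it has a unique continuous, nonanticipating solution for each path of $W$. Write $p_t$ and $\theta_t$ for the values of $p$ and $\theta$ at $(t,Y_t,\hat\Phi_t)$. Then $\hat\phi_t=\delta p_t$ is continuous and adapted, so $\hat\phi\in\mathcal A$. By Gronwall's inequality, $Y$ and $\hat\Phi$ satisfy a bound of the form \eqref{benes}, and hence so does $\theta$. Therefore
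\[
\frac{d\mathbb Q}{d\mathbb P}:=\exp\left(-\int_0^T\theta_t\,dW_t-\frac12\int_0^T\theta_t^2\,dt\right)
\]
defines a probability measure $\mathbb Q\sim\mathbb P$, under which $W^{\mathbb Q}_t:=W_t+\int_0^t\theta_s\,ds$ is an $(\mathcal F_t)$-Brownian motion.

\begin{lem}\label{lem1}
Almost surely,
\begin{equation}\label{density}
\exp\left(-V_T^{\Phi_0,\hat\phi}\right)=e^{-G_0}\,\frac{d\mathbb Q}{d\mathbb P}
\end{equation}
and
\begin{equation}\label{residual}
R_t:=S_T-S_t-\frac{\hat\phi_t}{\delta}=\int_t^TB(T-s)\,dW^{\mathbb Q}_s,\qquad t\in[0,T].
\end{equation}
\end{lem}

\begin{proof}
By It\^o's formula, \eqref{hjb} and \eqref{state},
\begin{align*}
dG(t,Y_t,\hat\Phi_t)
&=\Big(\frac12\theta_t^2-Y_t\theta_t-\frac\delta2p_t^2\Big)dt+(\theta_t-\hat\Phi_t)\,dS_t+\delta p_t^2\,dt\\
&=\theta_t\,dW_t+\frac12\theta_t^2\,dt-\Big(\hat\Phi_t\,dS_t-\frac1{2\delta}\hat\phi_t^2\,dt\Big).
\end{align*}
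Integrating over $[0,T]$ and using \eqref{por2}, we get $-G_0=-\log\frac{d\mathbb Q}{d\mathbb P}-V_T^{\Phi_0,\hat\phi}$. This is \eqref{density}. Next, by It\^o's formula, \eqref{dhjb} and \eqref{state},
\[
dp_t=\big(B(\theta_t-Y_t)+\delta Cp_t\big)dt-(1-B)\,dS_t-\delta Cp_t\,dt=-dS_t+B\,dW^{\mathbb Q}_t .
\]
Since $p_T=0$, integration over $[t,T]$ gives \eqref{residual}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm1.1}]
By \eqref{density}, the expected utility of $\hat\phi$ is $-e^{-G_0}$. Take any $\phi\in\mathcal A$ and put $\psi:=\phi-\hat\phi$. Expanding $\phi^2=(\hat\phi+\psi)^2$ in \eqref{por} gives
\[
\Delta:=V_T^{\Phi_0,\phi}-V_T^{\Phi_0,\hat\phi}=\int_0^T\psi_tR_t\,dt-\frac1{2\delta}\int_0^T\psi_t^2\,dt .
\]
As $B$ is bounded on $[0,T]$, \eqref{residual} shows that $\mathbb E_{\mathbb Q}[R_t\,|\,\mathcal F_t]=0$ and $\mathbb E_{\mathbb Q}\int_0^TR_t^2\,dt<\infty$. It follows that
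\begin{equation}\label{gap}
\mathbb E_{\mathbb Q}[\Delta]=-\frac1{2\delta}\,\mathbb E_{\mathbb Q}\int_0^T\psi_t^2\,dt\in[-\infty,0].
\end{equation}
Indeed, if the right-hand side is finite, then $\psi R$ is $dt\otimes\mathbb Q$-integrable, and its integral is zero by Fubini's theorem and conditioning on $\mathcal F_t$. Otherwise both sides equal $-\infty$, because
\[
\Delta\le\delta\int_0^TR_t^2\,dt-\frac1{4\delta}\int_0^T\psi_t^2\,dt .
\]
Now \eqref{density}, the inequality $e^{-x}\ge1-x$ and \eqref{gap} yield
\[
\mathbb E_{\mathbb P}\left[\exp\left(-V_T^{\Phi_0,\phi}\right)\right]
=e^{-G_0}\,\mathbb E_{\mathbb Q}\left[e^{-\Delta}\right]
\ge e^{-G_0}\left(1+\frac1{2\delta}\,\mathbb E_{\mathbb Q}\int_0^T\psi_t^2\,dt\right).
\]
Since $\mathbb Q\sim\mathbb P$, the strategy $\phi$ is strictly worse than $\hat\phi$ unless $\phi=\hat\phi$ holds $dt\otimes\mathbb P$-almost everywhere.
\end{proof}

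\section{Auxiliary Results}\label{sec:3}

It remains to check the deterministic identities used above.

\begin{lem}\label{lem2}
The functions $A,B,C$ satisfy \eqref{riccati} on $[0,\infty)$. For $t<T$, the right-hand sides of \eqref{feedback} and \eqref{port} coincide.
\end{lem}

\begin{proof}
Write $\sh=\sinh(kt)$ and $\ch=\cosh(kt)$. Then $(A,B,C)=(a,b,c)/D$, where
\begin{gather*}
a=k\,\sh+k^2m\,\ch,\qquad b=k^2(1+\delta\,\ch),\qquad c=k^3\,\sh,\\
D=km\,\sh+(1+\delta^2)\,\ch+2\delta .
\end{gather*}
At $t=0$ we have $a=b=D=k^4$ and $c=0$, which gives the initial values. Since $\dot m=\delta$ and $k^2=1+\delta$,
\begin{align*}
\dot c&=k^4\,\ch, & \dot a&=k^3m\,\sh+k^4\,\ch=k^2D-2\delta b+\delta\dot c,\\
\dot b&=\delta c, & \dot D&=k^2m\,\ch+k(1+\delta+\delta^2)\,\sh=a+\delta c .
\end{align*}
Also, $1+\sh^2=\ch^2$ gives
\[
b^2+ac=k^4\big((1+\delta\,\ch)^2+\sh^2+km\,\sh\,\ch\big)=k^4\,\ch\,D=\dot cD .
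\]
Thus $\dot c/D=B^2+AC$ and $\dot D/D=A+\delta C$. By the quotient rule,
\begin{align*}
\dot A&=1+\delta-2\delta B+\delta(B^2+AC)-A(A+\delta C)=1-A^2+\delta(1-B)^2,\\
\dot B&=\delta C-B(A+\delta C)=-AB+\delta(1-B)C,\\
\dot C&=B^2+AC-C(A+\delta C)=B^2-\delta C^2 .
\end{align*}
This proves \eqref{riccati}.

For the second claim, note that
\[
D=km\,\sh+k^4+(1+\delta^2)(\ch-1),\qquad D-b=km\,\sh+(1-\delta)(\ch-1).
\]
For $t>0$, divide by $c=k^3\,\sh$ and use $(\ch-1)/\sh=\tanh(kt/2)$ to obtain
\begin{align*}
\frac1{C}&=1+\frac{\delta t}{k^2}+\frac{k}{\sinh(kt)}+\frac{1+\delta^2}{k^3}\tanh\frac{kt}2,\\
\frac{1-B}{C}&=1+\frac{\delta t}{k^2}+\frac{1-\delta}{k^3}\tanh\frac{kt}2 .
\end{align*}
Evaluated at $T-t$, these are the denominator in \eqref{port} and the coefficient of $\mu-S_t$ in its numerator.
\end{proof}

\begin{remark}
We read the functions $A,B,C$ off the formulas of \cite{D}, but they can also be found from \eqref{riccati} alone. Define $D$ by $\dot D=(A+\delta C)D$ and $D(0)=k^4$, and put $(a,b,c):=D\,(A,B,C)$. Then \eqref{riccati} implies
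\[
\ddot c=k^2c,\qquad \dot b=\delta c,\qquad \dot a=k^2D-2\delta b+\delta\dot c,\qquad \dot D=a+\delta c ,
\]
which is a linear system with constant coefficients.
\end{remark}

\end{document}
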